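# Learning Crémer-McLean Auctions with Fewer Samples than Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who knows a correlated prior can collect the entire social surplus through a Crémer-McLean auction. Yang and Bei (2021) bounded the number of samples needed to learn such an auction for a bidder with $K$ types, assuming that $K$ individual signals form a well-conditioned linear system. Their bound deteriorates quickly when the correlation is spread over many rare signals, as can happen when the signal is the list of competing bids. We allow the correlation to be spread over any number $N$ of signals and measure it in the $\ell_1$ norm. In this more general model, we determine the sample complexity at constant confidence up to an absolute constant, jointly in $N$, $K$, the accuracy, the degree of correlation, and the smallest marginal probability. For large $N$ it grows as $N^{2/3}$. Nearly full surplus extraction is therefore possible even when almost all signals have never been observed.

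## 1. Introduction

Correlation among bidders gives a seller remarkable power. Crémer & McLean (1985; 1988) showed that, under a rank condition, payments that depend on the other bids can remove all of a bidder's expected utility without changing her incentives. These payments solve a linear system whose coefficients are the bidder's conditional beliefs. A seller who has only historical data must solve this system without knowing its coefficients.

Yang & Bei (2021) studied this problem for a bidder with $K$ types, each of probability at least $\eta$, and an external signal. They assume that the nonsingular $K\times K$ submatrices of the belief matrix have singular values at least $\alpha$. Their main theorem states that $\tilde O(K^2\eta^{-3}\alpha^{-2}\epsilon^{-2})$ samples suffice to earn a $1-\epsilon$ fraction of the surplus.

The number of signals does not appear in this bound, but it enters through $\alpha$. If each signal has conditional probability $O(1/N)$, then $\alpha=O(\sqrt K/N)$, however informative the signal is. The bound is then at least quadratic in $N$. Estimating the whole prior would take a number of samples linear in $N$. We ask how many samples are really needed, and find that the answer is smaller than either.

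### 1.1. Our Results

We call a prior *$(\alpha,N)$-correlated* if, on some unknown set of at most $N$ signals, every linear combination of the beliefs with a unit coefficient vector has $\ell_1$ norm at least $\alpha$ (Definition 3). The hypothesis of Yang and Bei implies $(\alpha,K)$-correlation. Put $\Lambda=K\ln K$ and

$$
\Phi(N)=\frac{\Lambda}{\eta^2\alpha^2\epsilon^2}
+\frac{\sqrt{\Lambda N}}{\eta^{3/2}\alpha^2\epsilon}
+\frac{(\Lambda N^2)^{1/3}}{\eta\,\alpha^{4/3}\epsilon^{2/3}}. \tag{1}
$$

We prove that the sample complexity is $\Theta(\Phi(N))$.

*Table 1.* Single-bidder bounds at confidence $0.99$. Our lower bound assumes $K\ge3$ and that $\alpha,\epsilon$ are below an absolute constant.

| | Priors | Upper bound | Lower bound |
|---|---|---|---|
| Yang & Bei (2021) | $\alpha$-strongly correlated | $O(K^2\eta^{-3}\alpha^{-2}\epsilon^{-2})$ | $\Omega(K\eta^{-1}\alpha^{-2}\epsilon^{-2})$ |
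| Theorems 1 and 2 | $(\alpha,N)$-correlated, any $N\ge K$ | $O(\Phi(N))$ | $\Omega(\Phi(N))$ |

The first term of (1) dominates whenever $N\le\Lambda/(\eta\epsilon^2)$. Throughout this range, we need fewer samples than the earlier theorem, by a factor of order $K/(\eta\ln K)$, under a weaker hypothesis. Our main contribution is the dependence on larger $N$. For $n$ bidders with the other parameters fixed, it implies that the sample complexity is $K^{2n/3}$ up to a factor $O(\log n)$, although there are $K^n$ type profiles (Section 5).

For the upper bound, we use the samples to build $K$ functions of the signal. These may be very poor estimates of the beliefs, yet we show that their span contains an exact Crémer-McLean payment of moderate variance. Fresh samples locate this payment approximately. Two correction steps then restore exact individual rationality.

For the lower bound, we show that the seller must bet on signals observed together with the highest type. We arrange that many of these signals also carry unobserved probability mass of the low types, who must then be compensated. One construction yields all three terms of (1), including the logarithm.

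### 1.2. Related Work

For independent bidders, the sample complexity of revenue maximization was studied by Cole & Roughgarden (2014) and settled up to logarithmic factors by Guo et al. (2019). For correlated bidders, Fu et al. (2014) extract the full surplus when the prior belongs to a known finite family. Albert et al. (2017) prove an impossibility result near independence, and Albert et al. (2022) design robust Bayesian mechanisms from estimated priors. The closest work is Yang & Bei (2021), whose auction model and multi-bidder reduction we use.

Our techniques owe much to distribution testing. Diakonikolas & Kane (2016) show that testing independence on $[K]\times[N]$ at distance $d$ takes $\Theta(\sqrt{KN}/d^2+(KN^2)^{1/3}/d^{4/3})$ samples for $N\ge K$. The last two terms of (1) have the same form. Our weights adapt their flattening method. Hiding light informative elements among heavy ones is a standard idea in testing lower bounds (Batu et al., 2000; Chan et al., 2014). Gerber et al. (2023) learn a set that separates two distributions from sublinearly many samples. Our task is to output a function whose $K$ expectations approach prescribed values from below.

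Conditioning in the $\ell_1$ norm is known as observability in the study of hidden Markov models (Even-Dar et al., 2007; Golowich et al., 2022). Definition 3 is a variant of that notion.

## 2. Preliminaries

A bidder has a private type $\theta\in[K]$, $K\ge2$, with known valuations $0\le v(1)<\dots<v(K)$. The seller observes a signal $\omega$ in a finite set $\Omega$ of arbitrary size. The pair $(\theta,\omega)$ has distribution $\pi$. We write $\pi_\theta$ and $q(\omega)$ for its marginals and put $D=\operatorname{diag}(\pi_\theta)$. The belief matrix $\Gamma$ has rows $\Gamma_\theta=\pi(\cdot\mid\theta)$. Functions on $\Omega$ are column vectors, and $\|p\|_q^2=\sum_\omega q(\omega)p(\omega)^2$.

An unmarked norm is the Euclidean or operator norm. Inequalities between vectors are coordinatewise. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

**Auctions.** An auction specifies an allocation probability $x_\theta(\omega)\in[0,1]$ and a payment $p_\theta(\omega)\in\mathbb R$ for each report $\theta$. The utility of truthful reporting is $u_\theta=v(\theta)x_\theta-p_\theta$.

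**Definition 1.** *An auction is ex-post incentive compatible (IC) if $u_\theta(\omega)\ge v(\theta)x_{\theta'}(\omega)-p_{\theta'}(\omega)$ for all $\theta,\theta',\omega$.*

**Definition 2.** *An auction is interim individually rational (IR) if $\Gamma_\theta u_\theta\ge0$ for all $\theta$.*

**Crémer-McLean optimal auction.** If $\Gamma$ has rank $K$, the seller can solve $\Gamma p=v$, always allocate the item, and charge $p(\omega)$. The revenue is the full surplus $\mathrm{Opt}=\sum_\theta\pi_\theta v(\theta)$.

**Sample complexity.** An auction is *$\epsilon$-optimal* if it is ex-post IC and interim IR under the true prior and has expected revenue at least $(1-\epsilon)\mathrm{Opt}$. The learner knows $v$ and the parameters $\alpha,N,\eta$, and must output such an auction from i.i.d. samples of $\pi$.

**Degree of correlation.** We use the following quantitative form of the rank condition.

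**Definition 3.** *For $\alpha>0$, the prior is $(\alpha,N)$-correlated if there is a set $\Omega_0\subseteq\Omega$ with $|\Omega_0|\le N$ such that*

$$
\sum_{\omega\in\Omega_0}\big|(\Gamma^\top\lambda)(\omega)\big|\ge\alpha\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^K .
$$

This forces $N\ge K$ and $\alpha\le1$. If even one $K\times K$ submatrix of $\Gamma$ has singular values at least $\alpha$, the prior is $(\alpha,K)$-correlated, because the $\ell_1$ norm dominates the Euclidean norm.

To compare the two notions, append to the signal an independent uniform label from $[r]$. An $(\alpha,N)$-correlated prior becomes $(\alpha,rN)$-correlated, whereas the singular-value parameter is divided by $r$. The earlier bound grows by a factor $r^2$, and ours by at most $r^{2/3}$.

**Regularity assumption.** As in Yang & Bei (2021), we assume $\pi_\theta\ge\eta$ for all $\theta$, where $0<\eta\le1/K$. Consequently,

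$$
\gamma(\omega):=\sum_\theta\Gamma_\theta(\omega)\le q(\omega)/\eta,\qquad \sum_\omega\gamma(\omega)=K. \tag{2}
$$

## 3. The Upper Bound

**Theorem 1.** *Let $0<\epsilon,\delta<1$, and let $\pi$ be $(\alpha,N)$-correlated with type probabilities at least $\eta$. Algorithm 3 with target $v$ uses $O(\Phi(N)\ln(2/\delta))$ samples and returns an $\epsilon$-optimal auction with probability at least $1-\delta$.*

Replacing $N$ by $\max\{N,\lceil K/\eta\rceil\}$ changes $\Phi(N)$ by at most a constant factor, so we assume $N\ge K/\eta$. Let $C_0$ be a sufficiently large absolute constant. The constants hidden by $\lesssim$ will not depend on it. Set

$$
b=\lceil C_0\Phi(N)\rceil,\qquad T=\min\{N,b\},\qquad t=\lceil10\ln(2/\delta)\rceil .
$$

A *batch* consists of $\mathrm{Poi}(b)$ fresh samples. Its counts at different pairs $(\theta,\omega)$ are independent Poisson variables.

---

**Algorithm 1: A candidate payment for a target $y\in\mathbb R^K$**

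**Step 1.** Draw a batch, and let $c(\omega)$ count the occurrences of $\omega$. Put $w(\omega)=1/(1+Tc(\omega)/b)$ and $W=\operatorname{diag}(w)$.

**Step 2.** Draw a second batch, and let $X$ be its $K\times|\Omega|$ matrix of counts.

**Step 3.** Draw a third batch, and let $\Gamma'$ be its empirical belief matrix.

**Step 4.** Return $p=WX^\top(\Gamma'WX^\top)^{-1}y$, or $p=0$ if this is undefined.

---

**Algorithm 2: A certified payment for a target $y$, given estimates $\hat\pi_\theta$**

**Step 1.** Run Algorithm 1 independently $t$ times.

**Step 2.** Draw $tb$ fresh samples. For each candidate $p$ and each type $\theta$, compute the estimate $\hat\mu_\theta$ of $\Gamma_\theta p$ and its radius $\mathrm{rad}_\theta$ from Lemma 1 below, with $M=\|p\|_\infty$ and $\beta=\delta/(100Kt)$. Put $e(\theta)=|\hat\mu_\theta-y_\theta|+\mathrm{rad}_\theta$.

**Step 3.** Return the pair $(p,e)$ that minimizes $\sum_\theta\hat\pi_\theta^2e(\theta)^2$.

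---

**Algorithm 3: The auction for a target $y\ge0$**

**Step 1.** Let $\hat\pi_\theta$ be the type frequencies in $tb$ samples, and put $\zeta_\theta=1/\hat\pi_\theta$.

**Step 2.** Run Algorithm 2 on $y$ to get $(p_1,e_1)$, on $e_1$ to get $(p_2,e_2)$, and on $\zeta$ to get $(p_3,e_3)$.

**Step 3.** Put $s=\max_\theta\hat\pi_\theta e_2(\theta)$. Always allocate the item, and charge $p=p_1-p_2-2sp_3$.

---

Algorithm 3 stops with payment zero if one of its quantities is undefined or if it would use more than $22tb$ samples.

The analysis has three parts:

1. The columns of $WX^\top$ span an exact solution of $\Gamma p=y$ with moderate norm, and Algorithm 1 approximates it.
2. Algorithm 2 returns a valid and small error bound $e$.
3. The corrections in Algorithm 3 give interim IR at little cost in revenue.

### 3.1. Algorithm Analysis

We use the empirical Bernstein inequality in the following form.

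**Lemma 1** (Maurer & Pontil, 2009, Theorems 4 and 10)**.** *Take $r\ge2$ i.i.d. variables in $[-M,M]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ and $V$ be their sample mean and unbiased sample variance, and let $L=\ln(6/\beta)$. With probability at least $1-\beta$,*

$$
|\hat\mu-\mu|\le\mathrm{rad}:=\sqrt{\frac{2VL}{r}}+\frac{14ML}{3(r-1)}\lesssim\sigma\sqrt{\frac Lr}+\frac{ML}r .
$$

Define

$$
g=\frac{3N}{\alpha^2},\qquad R^2=\frac gT+\frac{g^2}{Tb\eta},\qquad\tau^2=\frac{\Lambda R^2}{b\eta^2}.
$$

If $T=N$, then $\tau^2=3\Lambda/(\alpha^2b\eta^2)+9\Lambda N/(\alpha^4b^2\eta^3)$. If $T=b$, then $g\ge b$, so $\tau^2\le18\Lambda N^2/(\alpha^4b^3\eta^3)$. In both cases, (1) gives

$$
\tau^2\le18\epsilon^2/C_0. \tag{3}
$$

Since $b\ge C_0\Lambda/\eta^2$ and $\Lambda\le\eta^{-2}$, we also have

$$
T\ge K/\eta,\qquad b\eta\ge C_0K,\qquad T\le\sqrt{gb},\qquad\Lambda/\eta\le b^{3/4}. \tag{4}
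$$

For one run of Algorithm 1, write $G=\Gamma W\Gamma^\top$, $\hat\Gamma=(bD)^{-1}X$, and $\Delta=\hat\Gamma-\Gamma$.

**Lemma 2.** *With probability at least $0.9$, the following hold for all $\lambda\in\mathbb R^K$:*

- *(a) $\|\lambda\|^2\le g\,\lambda^\top G\lambda$;*
- *(b) $\|W\Gamma^\top\lambda\|_q^2\lesssim(R^2/g)\,\lambda^\top G\lambda$;*
- *(c) $\|W\Delta^\top\lambda\|_q\lesssim(R/g)\|\lambda\|$;*
- *(d) $\|W\hat\Gamma^\top\lambda\|_\infty\lesssim\eta^{-1}(1/T+(\ln b)/b)\|\lambda\|$.*

*Proof.* We show that each statement fails with probability at most $1/40$. Let $z(\omega)=q(\omega)$ if $c(\omega)<bq(\omega)/2$, and let $z(\omega)=0$ otherwise. Then $qw\le2/T+z$. The Poisson lower tail bound gives, for $j=1,2,3$ and every $\omega$,

$$
\mathbb E z^j\le q^j\exp(-bq/8)\lesssim b^{-j},\qquad\mathbb E(qw)^j\lesssim T^{-j}. \tag{5}
$$

Write $h=\Gamma^\top\lambda$, so that $\lambda^\top G\lambda=\sum_\omega wh^2$.

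(a) With the required probability, the first batch has at most $2b$ samples. Then $\sum_{\Omega_0}1/w\le N+2T\le3N$. By Cauchy-Schwarz, $\alpha^2\|\lambda\|^2\le(\sum_{\Omega_0}|h|)^2\le3N\sum_\omega wh^2$.

(b) By (5) and Markov's inequality, we may assume that $\sum_\omega z^2q^2=\sum_\omega qz^3\lesssim b^{-3}$ and that (a) holds. By (2), $|h|\le\|\lambda\|q/\eta$. Using $w\le1$,

$$
\sum_\omega zwh^2\le\Big(\sum_\omega wh^2\Big)^{1/2}\Big(\sum_\omega z^2h^2\Big)^{1/2}
\lesssim\frac{\sqrt g}{b^{3/2}\eta}\,\lambda^\top G\lambda\le\frac g{Tb\eta}\,\lambda^\top G\lambda .
$$

The claim follows because $\sum_\omega qw^2h^2\le(2/T)\lambda^\top G\lambda+\sum_\omega zwh^2$.

(c) Let $\Delta_\omega$ be the column of $\Delta$ at $\omega$, and put $Q=\sum_\omega qw^2\Delta_\omega\Delta_\omega^\top$. Then $\|W\Delta^\top\lambda\|_q^2=\lambda^\top Q\lambda$. The entries of $\Delta$ are independent of each other and of $W$, with mean zero and variances $\Gamma_\theta(\omega)/(b\pi_\theta)$. Thus $\mathbb EQ$ is diagonal, with entries $\lesssim1/(Tb\eta)$ by (5).

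The fourth central moment of $\mathrm{Poi}(\mu)$ is $3\mu^2+\mu$, so

$$
\mathbb E\|\Delta_\omega\|^4\le\frac{3\gamma(\omega)^2}{(b\eta)^2}+\frac{\gamma(\omega)}{(b\eta)^3}.
$$

The summands of $Q$ are independent. By (2), (5) and (4),

$$
\mathbb E\|Q-\mathbb EQ\|_F^2\le\sum_\omega\mathbb E[q^2w^4]\,\mathbb E\|\Delta_\omega\|^4
\lesssim\frac K{T^3\eta(b\eta)^2}+\frac K{T^2(b\eta)^3}\le\frac2{(Tb\eta)^2}.
$$

Markov's inequality gives $\|Q\|\lesssim1/(Tb\eta)\le R^2/g^2$.

(d) Let $c'(\omega)$ count $\omega$ in the second batch. The variables $c(\omega)$ and $c'(\omega)$ are independent Poisson with mean $\mu=bq(\omega)$. Since $\exp(0.4)+\exp(-0.8)<2$, we have $\mathbb E\exp(0.4(c'-2c))\le1$. Hence, for $j\ge1$,

$$
\Pr[c'-2c\ge j]\le\mathbb E\big[c'\mathbf 1\{c'-2c\ge j\}\big]=\mu\Pr[c'+1-2c\ge j]\le\mu\exp(-0.4(j-1)).
$$

Take $j=1+5\ln b$ and sum over $\omega$. With probability at least $1-1/b$, all signals satisfy $wc'/b\le2/T+j/b$. Finally, $|W\hat\Gamma^\top\lambda|\le\|\lambda\|\,wc'/(b\eta)$ pointwise. $\square$

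**Accuracy of Algorithm 1.** The next lemma does not require $\hat\Gamma$ to be close to $\Gamma$ in total variation. It uses only that the noise $\Delta$ has a small component along the rows of $\Gamma$.

**Lemma 3.** *For any fixed $y$, with probability at least $1/2$ the output of Algorithm 1 satisfies*

$$
\|D(\Gamma p-y)\|\lesssim\frac{R\|y\|}{\sqrt b},\qquad
\|p\|_q\lesssim R\|y\|,\qquad
\|p\|_\infty\lesssim\frac g\eta\Big(\frac1T+\frac{\ln b}b\Big)\|y\| .
$$

*Proof.* We use Lemma 2 and four further events, each of which fails with probability at most $0.05$.

Statements (a) and (b) depend only on the first batch. Fix a first batch that satisfies them. Each column $\varphi_j$ of $W\Gamma^\top G^{-1/2}$ has $\|\varphi_j\|_q^2\lesssim R^2/g$. Therefore $H=G^{-1/2}\Gamma W\Delta^\top$ satisfies

$$
\mathbb E\|H\|_F^2=\sum_{j,\theta,\omega}\frac{\varphi_j(\omega)^2\Gamma_\theta(\omega)}{b\pi_\theta}
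\le\sum_j\frac{\|\varphi_j\|_q^2}{b\eta^2}\lesssim\frac{\tau^2}g .
$$

By (3) and Markov's inequality, we may assume $\sqrt g\|H\|\le1/2$. Then

$$
B:=\Gamma W\hat\Gamma^\top=G(I+G^{-1/2}H)
$$

is invertible, and $\|B^{-1}\|\le2g$. Put $\Psi=W\hat\Gamma^\top B^{-1}$, so that $\Gamma\Psi=I$.

For any $y'\in\mathbb R^K$, the vector $\lambda=B^{-1}y'$ satisfies $\|\lambda\|\le2g\|y'\|$ and

$$
\|G^{1/2}\lambda\|=\|G^{-1/2}y'-H\lambda\|\le2\sqrt g\,\|y'\|.
$$

Since $\Psi y'=W\Gamma^\top\lambda+W\Delta^\top\lambda$, Lemma 2 gives, for all $y'$,

$$
\|\Psi y'\|_q\lesssim R\|y'\|,\qquad\|\Psi y'\|_\infty\lesssim\frac g\eta\Big(\frac1T+\frac{\ln b}b\Big)\|y'\|. \tag{6}
$$

Now fix the first two batches and the number of samples of each type in the third. By (4) and a Chernoff bound, we may assume that type $\theta$ occurs at least $b\pi_\theta/2$ times, for every $\theta$. Let $E=(\Gamma'-\Gamma)\Psi$. For any fixed $y'$,

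$$
\mathbb E\|DEy'\|^2\le\frac2b\sum_\theta\pi_\theta\operatorname{Var}_{\Gamma_\theta}(\Psi y')\lesssim\frac{R^2\|y'\|^2}b .
$$

Apply this to $y$, and also sum it over the standard basis. By Markov's inequality, we may assume $\|DEy\|\lesssim R\|y\|/\sqrt b$ and $\|DE\|_F\lesssim R\sqrt{K/b}\lesssim\tau\eta$. By (3), both $\|E\|$ and $\|DED^{-1}\|$ are then at most $1/2$.

The matrices $WX^\top$ and $\Psi$ differ by an invertible factor on the right, and $\Gamma'\Psi=I+E$. Hence the output is $p=\Psi(I+E)^{-1}y$. Its two norm bounds follow from (6). The error bound follows from

$$
D(\Gamma p-y)=-(I+DED^{-1})^{-1}DEy.\qquad\square
$$

**Lemma 4.** *Suppose $\pi_\theta/2\le\hat\pi_\theta\le2\pi_\theta$ for all $\theta$, and let $\rho=\epsilon/(8\sqrt K)$. For any fixed $y$, with probability at least $1-\delta/10$, Algorithm 2 returns $(p,e)$ such that*

$$
|\Gamma p-y|\le e\qquad\text{and}\qquad\|De\|\le\rho\|Dy\| .
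$$

*Proof.* Each of the following fails with probability at most $\delta/100$:

- some candidate satisfies Lemma 3;
- every type $\theta$ occurs at least $tb\pi_\theta/2$ times in Step 2;
- all $Kt$ applications of Lemma 1 succeed.

When they hold, every candidate satisfies $|\Gamma p-y|\le e\le|\Gamma p-y|+2\,\mathrm{rad}$. Since $\ln(6/\beta)\lesssim t\ln K$,

$$
\|D\,\mathrm{rad}\|\lesssim\|p\|_q\sqrt{\frac{\ln K}b}+\|p\|_\infty\frac{\sqrt K\ln K}b .
$$

A candidate satisfying Lemma 3 therefore has

$$
\|De\|\lesssim\frac{\eta\|y\|}{\sqrt K}\Big(\tau+\frac{\Lambda g}{Tb\eta^2}+\frac{\Lambda g\ln b}{b^2\eta^2}\Big).
$$

The second term in parentheses is at most $\tau^2$. Since $R\ge g/(b\sqrt\eta)$, the third is at most $\tau\sqrt{\Lambda/(b\eta)}\ln b\le\tau b^{-1/8}\ln b\lesssim\tau$, by (4). Also $\eta\|y\|\le\|Dy\|$. Thus $\|De\|\lesssim\tau\|Dy\|/\sqrt K$. Selecting with $\hat\pi$ instead of $\pi$ loses a factor of at most $4$, and (3) finishes the proof. $\square$

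**IC, IR and near-optimal revenue.** We state the final guarantee for a general target, for use in Section 5.

**Lemma 5.** *For any $y\ge0$, with probability at least $1-\delta$ the payment of Algorithm 3 satisfies*

$$
\Gamma p\le y\qquad\text{and}\qquad\sum_\theta\pi_\theta(y_\theta-\Gamma_\theta p)\le\frac\epsilon2\sum_\theta\pi_\theta y_\theta .
$$

*Proof.* The algorithm requests $4tb+\mathrm{Poi}(9tb)$ samples. By Chernoff bounds, except with probability $\delta/10$, this is at most $22tb$ and every $\hat\pi_\theta$ is within a factor $2$ of $\pi_\theta$. Each call to Algorithm 2 uses fresh samples, so Lemma 4 applies to all three.

Suppose that all three calls succeed. Since $\|D\zeta\|\le2\sqrt K$, we have $e_3(\theta)\le2\rho\sqrt K/\pi_\theta\le\zeta_\theta/2$. Hence $\zeta/2\le\Gamma p_3\le3\zeta/2$. Moreover, $e_2\le s\zeta$ and $s\le2\|De_2\|\le2\rho^2\|Dy\|$. It follows that

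$$
\Gamma p\le(y+e_1)-(e_1-e_2)-s\zeta\le y,
$$

$$
\Gamma p\ge(y-e_1)-(e_1+e_2)-3s\zeta\ge y-2e_1-4s\zeta .
$$

The loss is at most

$$
2\sqrt K\|De_1\|+8Ks\le(2\sqrt K\rho+16K\rho^2)\|Dy\|\le\frac\epsilon2\|Dy\|_1.\qquad\square
$$

*Proof of Theorem 1.* Neither the allocation nor the payment depends on the report, so the auction is ex-post IC. Lemma 5 with $y=v$ gives interim IR and the revenue guarantee. $\square$

**Computational complexity.** The payment vanishes on signals absent from the sample. The algorithm therefore uses a number of arithmetic operations polynomial in the sample size, whatever the size of $\Omega$.

## 4. The Lower Bound

The lower bound holds even if the allocation is randomized and the correlation condition is strengthened. Auxiliary symbols in this section are independent of those in Section 3.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $3\le K\le N$, $0<\eta\le1/K$, and $0<\alpha,\epsilon\le c_0$. There are valuations $v$ and a set of $N$ signals such that $\Omega(\Phi(N))$ samples are needed to return, with probability $0.99$, an $\epsilon$-optimal auction for every prior that has type probabilities at least $\eta$ and satisfies*

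$$
\|\Gamma^\top\lambda\|_1\ge\alpha\|\lambda\|_1\qquad\text{for all }\lambda\in\mathbb R^K. \tag{7}
$$

Priors satisfying (7) are $(\alpha,N)$-correlated. Put $k=K-2$. We call the types $1,\dots,k$ *low* and the other two *high*. Fix

$$
v(\theta)=\frac{\theta\epsilon\eta}K,\quad\pi_\theta=\frac{1-2\eta}k\quad(\theta\le k),\qquad
v(K-1)=1,\quad v(K)=2,\quad\pi_{K-1}=\pi_K=\eta .
$$

Then $3\eta\le\mathrm{Opt}\le4\eta$, and each low type has probability at least $\max\{\eta,1/(3k)\}$.

**Format of any near-optimal auction.** Ex-post IC forces the low types to share the bet that separates the high types.

**Lemma 6.** *Suppose $\epsilon\le1/32$ and $\|\Gamma_K-\Gamma_{K-1}\|_1\le1/8$. For any $\epsilon$-optimal auction, the function $h=u_1+\epsilon\eta$ satisfies*

$$
\Gamma_\theta h\ge0\quad(\theta\le k),\qquad\sum_{\theta\le k}\Gamma_\theta h\le13k\epsilon\eta,\qquad(\Gamma_{K-1}-\Gamma_K)h\ge\tfrac12 .
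$$

*Proof.* For $\theta<\theta'$, IC gives $(v(\theta')-v(\theta))x_\theta\le u_{\theta'}-u_\theta\le v(\theta')-v(\theta)$. Thus $h-\epsilon\eta\le u_\theta\le h$ for low types. The revenue loss is

$$
\sum_\theta\pi_\theta\big[v(\theta)(1-\Gamma_\theta x_\theta)+\Gamma_\theta u_\theta\big]\le4\epsilon\eta,
$$

and all its terms are nonnegative by IR. This gives the first two claims.

Let $h'=u_{K-1}+x_{K-1}$. By IC, $h'\le u_K$ and $\|h'-h\|_\infty\le2$. The loss bound gives $\Gamma_Kh'\le4\epsilon$ and $\Gamma_{K-1}h'\ge1-4\epsilon$. Hence $(\Gamma_{K-1}-\Gamma_K)h\ge1-8\epsilon-2/8\ge1/2$. $\square$

**The cost of uncertainty.** We also need an elementary version of the lower tail estimates for random signs of Montgomery-Smith (1990).

**Lemma 7.** *Let $X=c+\sum_jd_j\xi_j$, where the $\xi_j$ are independent fair signs, and suppose $\phi=\Pr[X<0]<3/32$. Then $c\ge\|d\|/2$. Moreover, $3c\ge\sum_j\beta_j|d_j|$ whenever $0\le\beta_j\le1$ and $\exp(-\|\beta\|^2)>4\phi$.*

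*Proof.* The case $d=0$ is immediate. Otherwise, the fourth moment of $\sum_jd_j\xi_j$ is at most $3\|d\|^4$. The Paley-Zygmund inequality and symmetry give $\Pr[\sum_jd_j\xi_j<-\|d\|/2]\ge3/32$, which proves the first claim.

Let $Q$ be the product law in which $\xi_j$ has mean $-\beta_j\operatorname{sign}(d_j)$. If $\sum_j\beta_j|d_j|>c+\|d\|$, then Cantelli's inequality gives $Q[X<0]\ge1/2$. Cauchy-Schwarz applied to the likelihood ratio then gives $1/4\le\phi\prod_j(1+\beta_j^2)\le\phi\exp(\|\beta\|^2)$, a contradiction. So $\sum_j\beta_j|d_j|\le c+\|d\|\le3c$. $\square$

### 4.1. Construction of Hard Instances

Consider a learner that succeeds with $m$ samples. Assume for now that $m\ge300K/\eta$. Set

$$
P=\Big\lfloor\frac{N-k}2\Big\rfloor\ge1,\qquad J=8m,\qquad a=10^4\alpha\le1,\qquad\nu=\frac{\eta J}{600P}.
$$

We use $P$ pairs of signals $(i,\sigma)\in[P]\times\{\pm1\}$, and one signal $\bot_\theta$ for each low type.

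Draw independent fair signs $s_1,\dots,s_P$. Independently, for each low type $\theta$ and each $(i,\sigma)$, create $A(\theta,i,\sigma)\sim\mathrm{Poi}(J/(2kP))$ *atoms* with owner $\theta$, location $i$ and sign $\sigma$. Let $A_i$ be the total number of atoms at location $i$. Define measures on the signals by

$$
\begin{aligned}
I_\theta(i,\sigma)&=A(\theta,i,\sigma),\qquad I_\theta(\bot_\theta)=J/k\qquad(\theta\le k),\\
I_{K-1}(i,\sigma)&=\eta A_i/2+\nu,\\
I_K(i,\sigma)&=\eta A_i/2+\nu(1+a\sigma s_i),
\end{aligned}
$$

with all other entries zero. The belief $\Gamma_\theta$ is $I_\theta$ divided by its total mass $|I_\theta|$.

Call the instance *regular* if each low type owns between $J/(2k)$ and $3J/(2k)$ atoms. By Chebyshev's inequality, regularity fails with probability at most $4k^2/J\le K/(m\eta)$. In a regular instance, $J/k\le|I_\theta|\le3J/k$ for low types. The high types have a common mass $Z\in[\eta J/2,2\eta J]$, and

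$$
\|\Gamma_K-\Gamma_{K-1}\|_1=2P\nu a/Z\in[a/600,\,a/150]. \tag{8}
$$

Regular instances satisfy (7). To see this, put $\ell=\|\Gamma^\top\lambda\|_1$. The signals $\bot_\theta$ give $\sum_{\theta\le k}|\lambda_\theta|\le3\ell$, so $\|\lambda_{K-1}\Gamma_{K-1}+\lambda_K\Gamma_K\|_1\le4\ell$. Summing coordinates gives $|\lambda_{K-1}+\lambda_K|\le4\ell$, and hence $|\lambda_K|\,\|\Gamma_K-\Gamma_{K-1}\|_1\le8\ell$. By (8), $\|\lambda\|_1\le7\ell+2|\lambda_K|\le10^4\ell/a=\ell/\alpha$.

### 4.2. Analysis of Hard Instances

Consider a table of counts $\mathrm{Poi}(I_\theta(\omega))$, independent given the instance. For a function $h$ on the signals, put

$$
X_\theta=\sum_\omega I_\theta(\omega)h(\omega),\qquad d_i=\frac{h(i,-1)-h(i,+1)}2,\qquad Y=39\epsilon\eta J .
$$

Let $\mathcal S$ be the event that

$$
X_\theta\ge0\quad(\theta\le k),\qquad\sum_{\theta\le k}X_\theta\le Y,\qquad\sum_is_id_i\ge P/a .
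$$

**Lemma 8.** *From the table and independent randomness, one can compute $h$ such that $\Pr[\mathcal S]\ge0.98$.*

*Proof.* Draw $m$ types from the known marginal. Supply their signals from the corresponding rows of the table, each listed in random order. Run the learner and take $h$ as in Lemma 6. If a row runs out, take $h=0$.

A randomly ordered row is an initial segment of an i.i.d. sequence from $\Gamma_\theta$. The simulation can thus be coupled with a true sample so that they agree unless a row runs out. In a regular instance, $|I_\theta|\ge4m\pi_\theta$ for all types. Comparing both the demand and the supply for row $\theta$ with $2m\pi_\theta$, Chebyshev's inequality bounds the probability that some row runs out by $2K/(m\eta)$.

With probability at least $0.99-3K/(m\eta)\ge0.98$, the instance is therefore regular and Lemma 6 applies. Its conclusions imply $\mathcal S$, because $|I_\theta|\le3J/k$ for low types, $(\Gamma_{K-1}-\Gamma_K)h=(2\nu a/Z)\sum_is_id_i$, and $Z/(4\nu)\ge P$. $\square$

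**Hidden atoms.** We generate the table as follows. An atom $(\theta,i,\sigma)$ emits $\mathrm{Poi}(1)$ samples of type $\theta$ with signal $(i,\sigma)$. For each high type and each of the two signals at location $i$, it also emits $\mathrm{Poi}(\eta/2)$ samples. The remaining parts of the measures $I_\theta$ emit *background* samples.

An atom is *silent* if it emits nothing, which has probability $\kappa=\exp(-1-2\eta)>1/6$. It is a *decoy* if it emits exactly one sample and that sample has type $K$, which has probability $\kappa\eta$. Silent atoms and decoys are *hidden*. A sample of type $K$ is *ambiguous* if it comes from a decoy or from the background.

Let $\mathcal D$ consist of:

- the auxiliary randomness of Lemma 8, including that of the learner;
- all atoms that are not hidden, with their samples;
- the background samples of types other than $K$;
- the numbers $C_{i,\sigma}$ of ambiguous samples with signal $(i,\sigma)$.

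Then $\mathcal D$ determines $h$. By Poisson thinning, given $s$, the $C_{i,\sigma}$ are independent of each other, of the rest of $\mathcal D$, and of the silent atoms. Their laws are

$$
C_{i,\sigma}\sim\mathrm{Poi}(\mu+\nu a\sigma s_i),\qquad\mu=\frac{\kappa\eta J}{2P}+\nu\le\frac{\eta J}P .
$$

The law of the rest of $\mathcal D$ does not depend on $s$. Thus the $s_i$ remain independent given $\mathcal D$. Put $f_i=|\mathbb E[s_i\mid\mathcal D]|$.

**Lemma 9.** *We have $\mathbb E\sum_if_i^2\le4a^2\eta J$, and $f_i=0$ if location $i$ has no ambiguous sample. Whenever $\Pr[\mathcal S\mid\mathcal D]\ge3/4$, we have $\sum_if_i|d_i|\ge P/(2a)$.*

*Proof.* Let $j=|C_{i,+1}-C_{i,-1}|$. Bayes' rule gives $f_i=\tanh(j\operatorname{artanh}(\nu a/\mu))\le aj$. Since $\mathbb Ej^2=2\mu+4\nu^2a^2$,

$$
\mathbb Ef_i^2\le\min\{1,\,2\mu a^2+(2\mu a^2)^2\}\le4\mu a^2 .
$$

This proves the first two claims.

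Given $\mathcal D$, generate each $s_i$ by forcing it to its more likely value with probability $f_i$, and using a fair sign otherwise. The unforced part of $\sum_is_id_i$ is nonpositive with conditional probability at least $1/2$. If $\Pr[\mathcal S\mid\mathcal D]\ge3/4$, then $\sum_{i\text{ forced}}|d_i|\ge P/a$ must hold with probability at least $1/2$. Taking its expectation gives the last claim. $\square$

The next lemma converts these bets into revenue lost on the low types.

**Lemma 10.** *If $c_0$ is small enough, then, with an implicit constant independent of $c_0$,*

$$
\epsilon^2\eta^2\alpha^2m^2\min\{P,\alpha^2\eta m\}\gtrsim\Lambda P\max\{P,m\}. \tag{9}
$$

*Proof.* Let $r=\max\{1,\lfloor J/(1000P)\rfloor\}$, so that $rP\ge\max\{P,J/2000\}$. Call a location *covered* if it has at least $r$ hidden atoms.

Given $\mathcal D$ and $s$, each location with $f_i>0$ is covered with probability at least $0.95$. Indeed, if $r=1$, the location has an ambiguous sample, and that sample comes from a decoy with probability at least $(1/12)/(1/12+1/300)>0.95$. If $r\ge2$, the number of silent atoms there is Poisson with mean $\kappa J/P\ge\max\{2r,300\}$, and Chebyshev's inequality applies.

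Select $r$ hidden atoms at each covered location, without looking at their owners or signs. The probabilities of being silent, and of being a decoy with a given emitted signal, depend on neither the owner nor the sign of an atom. Hence, given $\mathcal D$, $s$ and the selection, the owners and signs of the hidden atoms are independent and uniform.

For a selected atom $j$, write $f_j,d_j$ for the values at its location. Summing over selected atoms, put

$$
S=\sum_jf_j|d_j|,\qquad F=\sum_jf_j^2,\qquad V=\Big(\sum_jd_j^2\Big)^{1/2}.
$$

Let $S_\theta,F_\theta,V_\theta$ be the same expressions restricted to owner $\theta$. Since $f_j\le1$, averaging over the owners gives

$$
\mathbb E\sum_\theta(S_\theta-S/k)^2\le V^2,\qquad\mathbb E\sum_\theta(F_\theta-F/k)^2\le F .
$$

Let $\mathcal G$ consist of all the randomness except the signs of the selected atoms. By Markov's inequality, the following events fail with probabilities at most $0.08$, $0.1$, $0.1$, $2/9$ and $0.24$, respectively.

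1. $\Pr[\mathcal S\mid\mathcal D]\ge3/4$.
2. $\sum_if_i^2\le40a^2\eta J$.
3. The covered locations contribute at least half of $\sum_if_i|d_i|$.
4. $S_\theta\ge S/k-3V$ and $F_\theta\le F/k+3\sqrt F$ for all $\theta\le k$.
5. $\Pr[\mathcal S\mid\mathcal G]\ge11/12$.

These probabilities sum to less than one, so we can fix a value of $\mathcal G$ for which all five events hold. By Lemma 9,

$$
S\ge\frac{rP}{4a},\qquad F\le r\min\{P,40a^2\eta J\}. \tag{10}
$$

We now have $X_\theta=c_\theta-\sum_{j\text{ owned by }\theta}d_j\xi_j$, with constants $c_\theta$ and independent fair signs $\xi_j$. Let $\phi_\theta=\Pr[X_\theta<0\mid\mathcal G]$. The $X_\theta$ are independent, so event 5 gives $\prod_\theta(1-\phi_\theta)\ge11/12$. Therefore

$$
\sum_\theta\phi_\theta\le\ln(12/11)\le1/11<3/32 .
$$

By symmetry, $\sum_\theta X_\theta\ge\sum_\theta c_\theta$ with probability at least $1/2$. So event 5 also gives $\sum_\theta c_\theta\le Y$. Lemma 7 yields $c_\theta\ge V_\theta/2\ge0$, and hence $V\le\sum_\theta V_\theta\le2Y$.

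By (10), $S/Y\gtrsim1/(\alpha\epsilon\eta)\ge k/c_0^2$. For small $c_0$, we therefore have $S\ge12kY$. Cauchy-Schwarz then gives $\sqrt F\ge S/V\ge6k$. Event 4 now implies

$$
S_\theta\ge\frac S{2k},\qquad F_\theta\le\frac{2F}k\qquad(\theta\le k).
$$

Let $L=\ln(4k/3)$, so that $L\le k$ and $kL\gtrsim\Lambda$. At least $k/2$ low types have $\phi_\theta\le2/(11k)<\exp(-L)/4$. For each of them, apply Lemma 7 with $\beta_j=f_j\sqrt{kL/(2F)}$. These numbers lie in $[0,1]$, and their squares sum to at most $L$ over the atoms of one owner. Summing the resulting inequalities,

$$
3Y\ge\frac k2\cdot\frac S{2k}\sqrt{\frac{kL}{2F}} .
$$

Thus $Y^2F\gtrsim\Lambda S^2$. Substituting (10) and $rP\gtrsim\max\{P,m\}$ proves (9). $\square$

*Proof of Theorem 2.* In (9), replace the minimum and the maximum by $(P,m)$, by $(\alpha^2\eta m,m)$, and by $(\alpha^2\eta m,P)$ in turn. This gives

$$
m\gtrsim\frac\Lambda{\eta^2\alpha^2\epsilon^2},\qquad
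m^2\gtrsim\frac{\Lambda P}{\eta^3\alpha^4\epsilon^2},\qquad
m^3\gtrsim\frac{\Lambda P^2}{\eta^3\alpha^4\epsilon^2}.
$$

If $N\ge2K$, then $P\ge N/4$. If $N<2K$, the first term of (1) dominates up to a constant. In both cases $m\gtrsim\Phi(N)$.

Finally, a learner with $m<300K/\eta$ could be padded to use $\lceil300K/\eta\rceil$ samples. Since $\Phi(N)\ge K/(\eta c_0^4)$, this contradicts the bound just proved when $c_0$ is small. $\square$

## 5. Generalization to the Multi-Bidder Case

Now let there be $n$ bidders with types in $[K]$ and known nonnegative valuation functions $v_i$. The signal of bidder $i$ is the profile $\theta_{-i}$ of the other types. Call the prior *$(\alpha,N,\eta)$-admissible* if, for each bidder, it is $(\alpha,N)$-correlated and all type probabilities are at least $\eta$. The full surplus is $\mathrm{Opt}=\mathbb E\max_iv_i(\theta_i)$.

### 5.1. Crémer-McLean Auction with $n$ Bidders

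In the second-price auction, type $\theta$ of bidder $i$ has expected utility

$$
U_i(\theta)=\mathbb E\Big[\big(v_i(\theta)-\max_{j\ne i}v_j(\theta_j)\big)_+\;\Big|\;\theta_i=\theta\Big].
$$

The revenue is $\mathrm{Opt}-\sum_i\mathbb EU_i\ge0$. Charging an additional fee $p_i(\theta_{-i})$ preserves ex-post IC. It preserves interim IR if its conditional expectation is at most $U_i$ for every type.

### 5.2. The Upper Bound

**Theorem 3.** *For $(\alpha,N,\eta)$-admissible priors, an $\epsilon$-optimal auction can be learned with probability at least $1-\delta$ from*

$$
O\Big(\Phi(N)\ln\frac{2n}\delta+\frac n{\eta\epsilon^2}\ln\frac{nK}\delta\Big)
$$

*samples.*

*Proof.* Let $\beta=\delta/(4nK)$ and $L=\ln(6/\beta)$. Draw $m'=\lceil CnL/(\eta\epsilon^2)\rceil$ samples for a large constant $C$. Except with probability $\delta/4$, each type of each bidder occurs at least half as often as expected.

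Estimate each $U_i(\theta)$ by Lemma 1, and set $y_i(\theta)=\max\{0,\hat\mu-\mathrm{rad}\}$. The variable being averaged lies in $[0,v_i(\theta)]$ and has variance at most $v_i(\theta)U_i(\theta)$. Except with a further probability $\delta/4$, Lemma 1 and the AM-GM inequality give, for all $i$ and $\theta$,

$$
0\le U_i(\theta)-y_i(\theta)\le\frac\epsilon4U_i(\theta)+O\Big(\frac{v_i(\theta)L}{\epsilon m'\Pr[\theta_i=\theta]}\Big).
$$

Since $\sum_\theta v_i(\theta)\le\mathrm{Opt}/\eta$ for each $i$, we obtain $\sum_i\mathbb E[U_i-y_i]\le\epsilon\,\mathrm{Opt}/2$.

Run Algorithm 3 for each bidder with target $y_i$ and failure probability $\delta/(2n)$. All $n$ runs may share one fresh set of samples. Use the resulting payments as the fees. By Lemma 5, the auction is interim IR, and the additional loss is at most $(\epsilon/2)\sum_i\mathbb Ey_i\le\epsilon\,\mathrm{Opt}/2$. $\square$

### 5.3. The Lower Bound

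**Theorem 4.** *Let $n\ge5$, $K\ge3$, $\eta\le1/K$, and $\alpha,\epsilon\le c_0/2$. For suitable valuations, learning an $\epsilon$-optimal auction with probability $0.99$ for all $(\alpha,K^{n-1},\eta)$-admissible priors requires $\Omega(\Phi(K^{n-4}))$ samples.*

*Proof.* Take the valuations and any prior from Theorem 2, with $N=K^{n-4}$ and accuracy $2\epsilon$. Let this bidder be bidder 1. Identify the signals with $\mathbb Z_K^{n-4}$ and the other bidders' types with $\mathbb Z_K$. Given a sample $(\theta_1,\omega)$, draw an independent uniform $z\in\mathbb Z_K$ and set

$$
\theta_2=\theta_3=z,\qquad\theta_{3+j}=z+\omega_j\quad(1\le j\le n-4),\qquad\theta_n=z+\sum_j\omega_j .
$$

Each of $\theta_2,\dots,\theta_n$ is uniform and is determined by the others. The beliefs of each of these bidders thus have disjoint supports, which gives correlation parameter $1$. Bidder 1's signal is equivalent to $(\omega,z)$, so (7) still holds. The prior is therefore admissible.

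Give bidders $2,\dots,n$ valuations at most $\epsilon\eta$. By IR, their total expected payment is at most $\epsilon\eta$. Since $\mathbb Ev_1\ge3\eta$, an $\epsilon$-optimal auction collects at least $(1-2\epsilon)\mathbb Ev_1$ from bidder 1. Averaging her allocation and payment over $z$ gives a $2\epsilon$-optimal single-bidder auction, and Theorem 2 applies. $\square$

Fix $K,\eta,\alpha,\epsilon$ in this range, and let the correlation be spread over all $K^{n-1}$ profiles. By Theorems 3 and 4, the sample complexity lies between $\Omega(K^{2n/3})$ and $O(K^{2n/3}\log n)$. This is consistent with the polynomial dependence on $n$ in Yang & Bei (2021, Theorem 3), because their singular-value parameter can be exponentially small in $n$.

## 6. Conclusion

We determined how many samples are needed for nearly full surplus extraction when correlation is spread over an arbitrary number of signals. The dependence on that number matches independence testing, and is polynomially smaller than the cost of estimating the prior. With many bidders the cost is nevertheless exponential, even at a constant degree of correlation.

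Our bounds match at constant confidence, and we have not determined the optimal dependence on $\delta$. Our auctions may also place large payments on rare signals. It would be interesting to find the exact trade-off between the number of samples and a limit on the bidders' liability.
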